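# Scheduled Restart Momentum Accelerates SGD on Gaussian Least Squares by a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheduled restart SGD (SRSGD) uses Nesterov's increasing momentum with stochastic gradients and resets it periodically. Its authors left open the optimal restart schedule and its rate. We determine both in two regimes of noiseless Gaussian least squares.

Let the covariance $H$ have dimension $d$ and extreme eigenvalues $\mu\le L$, and put $K=\operatorname{tr}H/\mu$. Suppose that $K\ge d^{1+\delta}$ is large, for a fixed $\delta>0$, and that the batch size $m$ is below a small constant times $\operatorname{tr}H/L$. Then SRSGD halves the expected loss in $O(\sqrt{L/\mu}+K/(m\log K))$ iterations, whereas every constant choice of step size and momentum needs $\Omega(K/m)$. With a constant step size, no momentum schedule improves on SRSGD by more than a constant factor.

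For eigenvalues $i^{-\alpha}$ with $\alpha>1$, this optimality extends to all batch sizes and to time-varying step sizes. The optimal number of iterations is $\Theta(d^{\alpha/2}+(d/m)^\alpha/\log d)$. These comparisons cover heavy ball and Nesterov momentum with deterministic schedules, coefficients in $[0,1]$, step sizes at most $1/(2L)$, and a worst-case initial point.

## 1 Introduction

A standard model for training an overparametrized predictor is the least squares problem

$$\min_{w\in\mathbb R^d} f(w):=\tfrac12\,\mathbb E\langle x,w-w^*\rangle^2,\qquad x\sim\mathcal N(0,H).\tag{1}$$

Stochastic gradient descent (SGD) estimates $\nabla f$ from $m$ fresh samples per iteration. With exact gradients, heavy ball (HB) [2] and Nesterov accelerated gradient (NAG) [3] reduce the number of iterations from order $L/\mu$ to order $\sqrt{L/\mu}$.

With small batches, constant momentum loses this advantage. Kidambi et al. [4] and Liu and Belkin [5] proved this on specific instances of least squares, for HB and NAG respectively. Morwani et al. [6] proved it for HB and every Gaussian covariance. NAG's increasing momentum, in turn, accumulates gradient error [7].

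Wang et al. [1] proposed SRSGD, which lets the momentum increase and resets it on a schedule. It outperformed constant momentum in their deep learning experiments. Their convergence theorem gives no gain over SGD, and they list the optimal restart schedule and its rate as an open problem. The lower bounds above assume constant parameters, so they do not settle the matter. We therefore ask:

*Can restarts make stochastic momentum provably faster than every constant momentum, and could another schedule be faster still?*

**Contributions.** We prove the following for problem (1). The lower bounds concern the time to halve the expected loss from a worst-case initial point, under deterministic schedules with momentum in $[0,1]$ and bounded step sizes.

- *Restarts accelerate SGD.* For every covariance and batch size we give an explicit restart period and step size. When $K\ge d^{1+\delta}$ and the batch is small, the noise-limited term of the resulting rate beats every constant step size and momentum by a factor of order $\log K$.
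- *With a constant step size, no momentum schedule gains more.* In that regime this holds for any shape of the spectrum.
- *On power-law spectra, scheduling the step size does not gain more either.* SRSGD with one period and one step size is optimal, up to constants, at every batch size.

The constants are not optimized and some are very large, so the logarithmic gain is an asymptotic statement.

**Organization.** Section 2 reviews the methods. Section 3 states the theorems, and Section 4 derives the matching rates. Section 5 discusses further related work, and Section 6 concludes. The theorems are proved in the appendices.

**Notation.** We take $w^*=0$ and $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $L=\lambda_1\ge\dots\ge\lambda_d=\mu>0$. We write $\ell_t=2\,\mathbb Ef(w_t)$. For $\lambda\ge\mu$, let

$$N(\lambda)=\sum_i\min\{1,\lambda_i/\lambda\},\qquad \Gamma=\frac{m\lambda}{d\mu},\qquad \Lambda=\log\frac{em\lambda}{\mu}.$$

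Thus $N(\lambda)$ is the effective dimension at curvature $\lambda$. The letters $c,C$ denote positive absolute constants that may change from line to line. Intervals of time contain integers only.

## 2 Review: Momentum with Stochastic Gradients

### 2.1 Gradient Noise

The mini-batch gradient at $w_t$ is $g_t=Hw_t+\xi_t$, where $\xi_t$ has conditional mean zero. The Gaussian fourth-moment formula gives $m\,\mathbb E\xi_{t,i}^2=\lambda_i\ell_t+\lambda_i^2\,\mathbb Ew_{t,i}^2$. Hence

$$\lambda_i\ell_t/m\le\mathbb E\xi_{t,i}^2\le2\lambda_i\ell_t/m.\tag{2}$$

We use no other property of the data.

### 2.2 Heavy Ball and Nesterov Momentum

A *schedule* is a deterministic sequence of step sizes $s_t\ge0$ and momentum coefficients $\beta_t\in[0,1]$. It may depend on $H$, $m$ and the horizon. Starting from $v_0=w_0$ and $p_{-1}=0$, iterate

$$w_t=v_t+\theta\beta_tp_{t-1},\qquad p_t=\beta_tp_{t-1}-s_tg_t,\qquad v_{t+1}=v_t+p_t.\tag{3}$$

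The choice $\theta=0$ is HB and $\theta=1$ is Nesterov momentum. Our lower bounds hold for both.

### 2.3 Scheduled Restart

SRSGD with period $F$ and step size $s$ is (3) with

$$\theta=1,\qquad s_t=s,\qquad \beta_t=\frac{t\bmod F}{(t\bmod F)+3}.$$

This is the iteration of [1] without its initial plain SGD step.

## 3 SRSGD and Its Optimality

We say that a schedule *stalls until $T$* if

$$\mathbb Ef(w_t)\ge\tfrac9{16}f(w_0)\quad\text{for all }t\le T$$

whenever $w_0$ lies on the last coordinate axis. Below, $C_0$ is a sufficiently large absolute constant.

### 3.1 The Barrier for Constant Momentum

**Theorem 1.** *Let $\lambda\ge\mu$ satisfy $N(\lambda)\ge C_0m$. Every schedule with constant $s\le1/(2L)$ and constant $\beta\in[0,1]$ stalls until $\lambda/(8\mu)$.*

This is a finite-time counterpart of the rate and stability limits in [6, 8], and it serves as our baseline. The proof is in Appendix A.

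### 3.2 Convergence of SRSGD

**Theorem 2.** *Let $\lambda\ge\mu$ satisfy $N(\lambda)\le m/12$, which implies $\Gamma\ge12$. Run SRSGD with*

$$F\ge\max\Big\{17\sqrt{L/\mu},\ \frac{288\,\lambda}{\mu\log\Gamma}\Big\},\qquad s=\frac{144}{\mu F^2}.$$

*Then for every $w_0$ and every $j\ge1$,*

$$\mathbb E\|w_{jF}\|^2\le4^{-j}\|w_0\|^2,\qquad \min_{jF\le t<(j+1)F}\mathbb Ef(w_t)\le10\cdot4^{-j}f(w_0).$$

The loss bound also holds at an explicit random index; see Appendix B.

Constant momentum must keep its effective step size $s/(1-\beta)$ of order at most $1/\lambda$. The effective step size $sF$ of SRSGD can reach $(\log\Gamma)/(2\lambda)$. Noise may then grow by a factor of up to $\sqrt\Gamma$ within a cycle, but the restart comes before this growth cancels the progress made.

### 3.3 Lower Bounds for All Momentum Schedules

**Theorem 3.** *Let $\lambda\ge\mu$ satisfy $N(\lambda)\ge C_0m$ and $\Gamma\ge\Lambda^2$. Every schedule with constant $s\le1/(2L)$ and arbitrary $\beta_t\in[0,1]$ stalls until $\lambda/(\mu\Lambda)$.*

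If enough eigenvalues have comparable size, the step sizes can vary as well.

**Theorem 4.** *Suppose that at least $C_0m$ eigenvalues lie in $[\lambda,2\lambda]$, where $\lambda\ge\mu$. Every schedule with $0\le s_t\le10^{-4}/\lambda$ and $\beta_t\in[0,1]$ stalls until $c\lambda/(\mu\Lambda)$. If moreover $\beta_t\equiv\beta\le1-C\mu\Lambda/\lambda$, it stalls until $c\lambda/\mu$.*

Neither theorem assumes that the schedule is monotone or that the iteration is stable. The proofs are in Appendices C and D.

## 4 Case Studies

The *halving time* of a schedule is the supremum over $w_0\neq0$ of the first $t$ with $\mathbb Ef(w_t)\le f(w_0)/2$. We minimize it over four classes, always with step sizes at most $1/(2L)$.

| Optimal time | Step size | Momentum |
|---|---|---|
| $\tau_{\rm const}$ | constant | constant |
| $\tau_{\rm SR}$ | constant | SRSGD with one period |
| $\tau_{\rm mom}$ | constant | any schedule |
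| $\tau_{\rm all}$ | any schedule | any schedule |

Clearly $\tau_{\rm all}\le\tau_{\rm mom}\le\tau_{\rm SR}$. Theorem 2 with $j=3$ gives $\tau_{\rm SR}\le4F$. All four times exceed $\frac12\sqrt{L/\mu}$, by Lemma 1(a) and (4) below.

### 4.1 Case Study – Small Batches

**Corollary 1.** *Fix $\delta>0$. Let $m\le\operatorname{tr}H/(C_0L)$, and let $K=\operatorname{tr}H/\mu\ge d^{1+\delta}$ be sufficiently large. With constants depending only on $\delta$,*

$$\tau_{\rm mom}\asymp\tau_{\rm SR}\asymp\sqrt{\frac L\mu}+\frac K{m\log K},\qquad \tau_{\rm const}\gtrsim\sqrt{\frac L\mu}+\frac Km.$$

*Proof.* For $\lambda\ge L$ we have $N(\lambda)=\operatorname{tr}H/\lambda$. Use $\lambda=12\operatorname{tr}H/m$ in Theorem 2, and $\lambda=\operatorname{tr}H/(C_0m)$ in Theorems 1 and 3. In both cases $\Gamma\asymp K/d\ge K^{\delta/(1+\delta)}$ and $\Lambda\asymp\log K$. ∎

### 4.2 Case Study – Power-Law Spectra

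**Corollary 2.** *Let $\lambda_i=i^{-\alpha}$ with $\alpha>1$, and let $d$ be sufficiently large. For every $m\ge1$, with constants depending only on $\alpha$,*

$$\tau_{\rm all}\asymp\tau_{\rm SR}\asymp d^{\alpha/2}+\frac{(d/m)^\alpha}{\log d},\qquad\tau_{\rm const}\gtrsim d^{\alpha/2}+(d/m)^\alpha.$$

*Proof.* Integration gives $N(\lambda)\le\frac\alpha{\alpha-1}\lambda^{-1/\alpha}$. So Theorem 2 applies with $\lambda=\max\{\mu,(12\alpha/((\alpha-1)m))^\alpha\}$. If $m>\sqrt d$, it allows $F\asymp d^{\alpha/2}=\sqrt{L/\mu}$, which settles that case.

If $m\le\sqrt d$, then $\Gamma\ge(d/m)^{\alpha-1}\ge d^{(\alpha-1)/2}$, which gives the upper bound. For the lower bounds take $\lambda=(Am)^{-\alpha}$, with a large integer $A=A(\alpha)$. Theorems 1 and 4 then apply, and $\Lambda\lesssim\log d$. ∎

In both corollaries, an optimal restart period has the order of the displayed $\tau_{\rm SR}$.

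## 5 Additional Related Work

Restarts are well understood for exact gradients [9, 10], and multistage restarts are optimal under additive noise [11]. Under interpolation, Garg and Dereziński [12] show that constant momentum gives a speedup linear in the batch size, up to logarithms. J.-N. Wang et al. [8] found the $m^\alpha$ stability threshold for constant Nesterov momentum. Corollary 2 shows that restarts pass the corresponding rate by a logarithm, and that no schedule in our class goes further.

Yarotsky and Velikanov [13] prove that stationary finite-memory methods keep the exponents of SGD. They also observe that the classical accelerating HB schedule diverges under noise. Bordelon and Mori [14] optimize schedules numerically, in a parametrization where our $\beta_t$ can exceed 1. To our knowledge, earlier lower bounds for mini-batch HB and NAG do not cover arbitrary momentum schedules.

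Methods with a second, independent step size can accelerate polynomially [13, 15, 16]. At $m=1$, the method of [15] needs order $\sqrt{Kd}$ iterations up to logarithms. By Corollary 2, no schedule in our class matches it on power-law spectra.

Several ingredients of our proofs are classical. The energy in Appendix B is Nesterov's [3, 17], with the extra gradient dissipation emphasized in [18]. The view of the loss as feeding its own noise appears in [8, 13]. Lemma 4 is a finite-horizon analogue of Bode's sensitivity integral. Lemma 5 adapts the integration by parts behind the Gagliardo–Nirenberg inequality $\int (x')^4\le9\int x^2(x'')^2$.

## 6 Conclusions

In the regimes of Corollaries 1 and 2, scheduling the momentum improves the noise-limited halving time by exactly a logarithmic factor, and periodic restart attains this gain. Open directions include: 1) lower bounds with the matching $\log(1/\varepsilon)$ dependence at accuracy $\varepsilon$, 2) the optimal rate for general spectra when step sizes vary, and 3) losses that are not quadratic.

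## Appendix A. The Barrier for Constant Momentum

### A.1 Preliminaries

For an interval $I$, let $\Pi(I)=\prod_{t\in I}\beta_t$. For $u<t$, put

$$V_{t,u}=s_u\sum_{r=u}^{t-1}\Pi([u+1,r]),\qquad W_{t,u}=V_{t,u}+\theta s_u\Pi([u+1,t]),\qquad S(u,t)=\sum_{u\le r<t}W_{t,r},$$

with $S(t,t)=0$. Unrolling (3) gives $v_t=w_0-\sum_{u<t}V_{t,u}g_u$ and $w_t=w_0-\sum_{u<t}W_{t,u}g_u$. Also,

$$s_u\le V_{t,u}\le W_{t,u}\le V_{t+1,u}\le2V_{t,u},\qquad S(u,t)\le2(t-u)^2\max_{u\le r<t}s_r.\tag{4}$$

Fix a coordinate $i$ and drop its index from the iterates. Each iterate is a deterministic linear combination of $w_0$ and the orthogonal variables $\xi_u$. Moreover,

$$p_t=\gamma_tp_{t-1}-s_t\lambda_iv_t-s_t\xi_t,\qquad\gamma_t:=\beta_t(1-\theta s_t\lambda_i).\tag{5}$$

If $s_t\lambda_i\le1/2$, then $\beta_te^{-2s_t\lambda_i}\le\gamma_t\le1$.

A *planar solution* is a pair of noise-free solutions, viewed as one solution in $\mathbb R^2$. Its Wronskian $\omega_t=\det(v_t,p_{t-1})=\det(w_t,p_{t-1})$ satisfies $\omega_{t+1}=\gamma_t\omega_t$.

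**Lemma 1.**

*(a) If $\lambda_iS(0,t)\le1/4$, then $\mathbb Ew_t^2\ge\frac9{16}w_0^2$.*

*(b) If $u<t$ and $\lambda_iS(u+1,t)\le1/4$, the coefficient of $-\xi_u$ in each of $v_t$ and $w_t$ is at least $\frac34V_{t,u}$.*

*(c) Under the assumptions of (b) and $s_u\lambda_i\le1/2$, every planar solution satisfies*

$$\min\{|\det(v_u,v_t)|,\ |\det(w_u,w_t)|\}\ge\tfrac38(t-u)\,\Pi([u,t])\,|\omega_u|.$$

*Proof.* Suppose that $x_r=b_r-\lambda_i\sum_{u'\le j<r}W_{r,j}x_j$ for $u'\le r\le t$, where $b_r\ge0$ is nondecreasing and $\lambda_iS(u',t)\le1/4$. Induction gives $\frac34b_r\le x_r\le b_r$.

Taking $u'=0$ and $b_r=1$ proves (a). Taking $u'=u+1$ and $b_r=W_{r,u}$ proves (b) for $w_t$. The coefficient in $v_t$ is $V_{t,u}-\lambda_i\sum_{u<j<t}V_{t,j}x_j$. Since $x_j\le W_{j,u}\le V_{t,u}$, this completes (b).

For (c), $\det(w_u,w_t)$ equals $\omega_u$ times the value $w_t$ of the scalar solution with $w_u=0$ and $p_{u-1}=1$. That solution has the form above, with $u'=u+1$ and

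$$b_r=\sum_{j=u}^{r-1}\big[(1-\theta)\Pi([u,j])+\theta\,\Pi([u,j+1])\big].$$

For $\det(v_u,v_t)$, use the solution with $v_u=0$ and $p_{u-1}=1$. It has $v_{u+1}=p_u=\gamma_u\ge\beta_u/2$, so the computation in (b) applies with $\gamma_u$ in place of $s_u$. ∎

For a constant step size with $\kappa=s\lambda_i\in(0,1/2]$, we use the lag $h=\lceil1/(4\sqrt\kappa)\rceil$. By (4),

$$\frac1{4\sqrt\kappa}\le h\le\frac1{\sqrt\kappa},\qquad\lambda_iS(u+1,u+h)\le\frac14.\tag{6}$$

**Common setup.** All three lower bounds argue by contradiction. Let $w_0\ne0$ lie on the last axis, put $\ell_*=\frac9{16}\ell_0$, and let $T$ be the first time with $\ell_T<\ell_*$. By minimality and Lemma 1(a),

$$\ell_u\ge\ell_*\ \text{ for }u<T,\qquad\mu S(0,T)>1/4.\tag{7}$$

Lemma 1(b) and (2), applied to the last coordinate, give

$$s_u^2\mu^2\ell_u\le2m\ell_*\qquad\text{whenever }u<T\text{ and }\mu S(u+1,T)\le1/4.\tag{8}$$

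### A.2 Proof of Theorem 1

Suppose $T\le\lambda/(8\mu)$, and put $F=\min\{T,1/(1-\beta)\}$. Then $W_{t,u}\le2sF$ for $t\le T$. So (7) gives $s\mu FT>1/8$, and hence $sF>1/\lambda$.

Fix $i$, and let $x_\tau$ be the coefficient of $-\xi_u$ in $\lambda_iw_{u+\tau}$. We claim that

$$\sum_{\tau=1}^Tx_\tau^2\ge c\min\{1,\kappa F\}.\tag{9}$$

*Case $\kappa F^2\le64$.* Let $n=\lceil1/(8\kappa F)\rceil$, so that $cF\le n\le T$. For $\tau\le n$, Lemma 1(b) gives $x_\tau\ge c\kappa\min\{\tau,F\}$. The sum is therefore at least $c\kappa^2nF^2\ge c\kappa F$.

*Case $\kappa F^2>64$.* Let $n=\lfloor\min\{F,8/\kappa\}\rfloor\ge8h$, so that $\beta^n\ge\gamma^n\ge c$. Consider the responses to unit impulses in $p$ at times $0$ and $h$. From time $h+1$ on they form a planar solution, with $w_t=(x_t,x_{t-h})/\kappa$. Its initial Wronskian is the value $v_h$ of the first response, which is at least $ch$ by Lemma 1(b). Lemma 1(c) then gives $|w_t||w_{t+h}|\ge ch^2$ for $h<t\le n-h$. The sum is therefore at least $c\kappa^2nh^2\ge c\kappa n$.

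This proves (9). Summing over coordinates with (2) and (7) gives $\ell_T\ge c\ell_*N(\lambda)/m\ge\ell_*$, a contradiction. ∎

## Appendix B. Convergence of SRSGD

Since $N(\lambda)\ge d\mu/\lambda$, we have $\Gamma\ge12$. Put $r=s\lambda$. The choices in Theorem 2 give $sL\le1/2$ and $rF\le\frac12\log\Gamma$.

Count time from a restart. Fix a coordinate, and let

$$\kappa=s\lambda_i,\qquad a_t=(t+3)/2,\qquad z_t=v_t+(a_{t-1}-1)p_{t-1}.$$

Then $z_0=v_0=w_0$, and for $0\le t<F$,

$$a_tw_t=(a_t-1)v_t+z_t,\qquad z_{t+1}=z_t-a_tsg_t,\qquad a_tv_{t+1}=(a_t-1)v_t+z_{t+1}.\tag{10}$$

Define

$$\mathcal E_t=\mathbb E[z_t^2+a_{t-1}^2\kappa v_t^2],\qquad x_t=a_t^2\kappa\,\mathbb Ew_t^2,\qquad y_t=\sum_ix_{t,i}=a_t^2s\ell_t.$$

Without noise, $v_{t+1}=(1-\kappa)w_t$. Using (10) and $2v_tw_t\le v_t^2+w_t^2$, we get

$$z_{t+1}^2+a_t^2\kappa v_{t+1}^2\le z_t^2+a_t(a_t-1)\kappa v_t^2-\big(a_t+a_t^2\kappa(1-\kappa)\big)\kappa w_t^2.$$

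Noise adds $a_t^2s^2(1+\kappa)\mathbb E\xi_t^2$ to the expectation. Since $a_t(a_t-1)\le a_{t-1}^2$, (2) and (10) yield

$$\mathcal E_{t+1}\le\mathcal E_t-\frac\kappa2x_t+\frac{3\kappa}my_t,\qquad x_t\le2\mathcal E_t.\tag{11}$$

Split each iterate into the noise-free continuation of the restart point (marked $'$) and the response to this cycle's noise (marked $''$). The two parts are orthogonal, so $y_t=y'_t+y''_t$. The second part satisfies (11) with the same noise term $3\kappa y_t/m$. The first satisfies it with no noise term.

In particular, $\mathcal E'_t\le\frac32\mathbb Ew_0^2$. By (10), $w'_t$ is a convex combination of $z'_0,\dots,z'_t$. Therefore

$$x'_t\le\min\{3,\tfrac32a_t^2\kappa\}\,\mathbb Ew_0^2.\tag{12}$$

**Lemma 2.** *For $1\le n\le F$, we have $\sum_{t<n}y_t\le2e^{r(n-1)}\sum_{t<n}y'_t$.*

*Proof.* Let $U_t=\sum_i\min\{1,\lambda/\lambda_i\}\mathcal E''_{t,i}$. Sum (11) with these weights and use $N(\lambda)\le m/12$:

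$$U_{t+1}\le U_t-\frac r2\sum_{\lambda_i\ge\lambda}x''_{t,i}+\frac r4y_t.$$

The remaining coordinates satisfy $\sum_{\lambda_i<\lambda}x''_{t,i}\le2U_t$. Hence $U_{t+1}\le(1+r)U_t+\frac r4(y'_t-y''_t)$. Since $U_0=0\le U_n$, we obtain $\sum_{t<n}y''_t\le(1+r)^{n-1}\sum_{t<n}y'_t$. ∎

**Proof of Theorem 2.** Let $R=\mathbb E\|w_0\|^2$ at the start of a cycle, and let $P=sa_{F-1}^2\ge36/\mu$. By (12) and Lemma 2, $\sum_{t<F}y_t\le6Fe^{rF}R$. At the next restart $w_F=v_F$, so (11) gives

$$\mathbb Ew_{F,i}^2\le\frac{\mathcal E_{F,i}}{P\lambda_i}\le\frac{3\,\mathbb Ew_{0,i}^2}{2P\lambda_i}+\frac{9\sqrt\Gamma\log\Gamma}{m\lambda P}R.\tag{13}$$

Sum over $i$, using $d/(m\lambda)=1/(\Gamma\mu)$ and $\log\Gamma/\sqrt\Gamma\le2/e$. This gives $\mathbb E\|w_F\|^2\le9R/(\mu P)\le R/4$, which proves the first claim.

Now consider the first $n=\lceil F/\log\Gamma\rceil$ steps of the following cycle. We have

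$$r(n-1)\le\tfrac12,\qquad\sum_{t<n}a_t^2\ge\frac{n^3}{12},\qquad sn^2\ge\frac{144}{\mu\log^2\Gamma}.$$

In (12), apply the factor $\frac32a_t^2\kappa$ to the first term of (13) and the factor 3 to the second. Lemma 2 gives

$$\frac{\sum_{t<n}a_t^2\ell_t}{\sum_{t<n}a_t^2}\le2\sqrt e\cdot\frac94\Big(1+\frac{\log^3\Gamma}{\sqrt\Gamma}\Big)\frac RP\le\frac52\mu R,$$

because $\log^3\Gamma/\sqrt\Gamma\le(6/e)^3$.

If this cycle starts at $jF$, then $\mu R\le4^{1-j}\cdot2f(w_0)$, where $w_0$ is the original initial point. The loss bound thus holds at the index $jF+t$, with $t<n$ drawn with probability proportional to $(t+3)^2$. ∎

## Appendix C. Lower Bound with a Constant Step Size

### C.1 Preliminaries

For a fixed coordinate, let $D_t$ be the determinant of the second-moment matrix of $(v_t,p_{t-1})$. Put $\nu_t=s_t^2\mathbb E\xi_t^2\ge s_t^2\lambda_i\ell_t/m$. The map $(v_t,p_t)\mapsto(v_{t+1},p_t)$ has determinant 1, so (5) gives

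$$D_{t+1}=\gamma_t^2D_t+\nu_t\,\mathbb Ev_t^2.\tag{14}$$

**Lemma 3.** *Assume $s_t\lambda_i\le1/2$ for all $t$.*

*(a) If $u<t$ and $\lambda_iS(u+1,t)\le1/4$, then*

$$D_{t+1}\ge\tfrac9{16}\nu_u\nu_t,\qquad\Pi([u,t])^2D_u\le8\ell_u\ell_t/\lambda_i^2.$$

*(b) Let $B=[u,u')$ and $\sigma=\sqrt{D_u}>0$. There is a planar solution $(\hat v,\hat w,\hat p)$ with $\omega_u=1$ such that $\mathbb Ew_t^2\ge\sigma|\hat w_t|^2$ on $B$, and*

$$\frac{D_{u'}}{D_u}\ge\Big(\prod_{t\in B}\gamma_t\Big)^2\Big(1+\sum_{t\in B}\frac{s_t^2\lambda_i\ell_t}{m\sigma}|\hat v_t|^2\Big).$$

*Proof.* The first bound in (a) follows from (14) and Lemma 1(b). For the second, removing the noise from step $u$ onward decreases the second-moment matrix of $(w_u,w_t)$. By Lemma 1(c), the determinant of that matrix is therefore at least $(\frac38\Pi([u,t]))^2D_u$. It is at most $\mathbb Ew_u^2\,\mathbb Ew_t^2\le\ell_u\ell_t/\lambda_i^2$.

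For (b), write the second-moment matrix at time $u$ as $\sigma QQ^\top$ with $\det Q=1$. Use the columns of $Q$ as initial data. Then $\mathbb Ev_t^2\ge\sigma|\hat v_t|^2$, and likewise for $w_t$. Now iterate (14). ∎

Define the rescaled share of coordinate $i$ in the loss by

$$\rho_{t,i}=m\lambda_i\,\mathbb Ew_{t,i}^2/\ell_t,\qquad\text{so that}\quad\sum_i\rho_{t,i}=m.$$

**Lemma 4.** *Let $\ell_t>0$ on an interval $I$. Let $B_1<\dots<B_n$ be disjoint subintervals of $I$. Suppose that for each $j$ there are numbers $b_u\ge0$, $u\in B_j$, with $\sum_{B_j}b_u\ge e$ and $\lambda_iW_{t,u}\ge b_u$ for all $t$ after $B_j$. Then*

$$2\sum_{t\in I}\rho_{t,i}\ge n-1-\log\Big(|I|\,\frac{\max_I\ell}{\min_I\ell}\Big).$$

*Proof.* We may assume $n\ge2$. Let $A$ be the unit lower triangular matrix indexed by $I$, with $A_{t,u}=\lambda_iW_{t,u}\sqrt{\ell_u/\ell_t}$ for $u<t$. The coefficient of $\xi_u$ in $\lambda_iw_t$ is $(A^{-1})_{t,u}\sqrt{\ell_t/\ell_u}$.

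Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. By (2) and $\det A=1$,

$$\sum_{t\in I}\rho_{t,i}\ge\|A^{-1}\|_F^2-|I|=\sum_k\big(\sigma_k^{-2}-1+\log\sigma_k^2\big).$$

Every summand is nonnegative. Keeping the first $q$ of them shows that, for any matrices $X,Y$ with $q$ orthonormal columns,

$$\sum_{t\in I}\rho_{t,i}\ge\log\det(Y^\top AX)^2-q.\tag{15}$$

Let $x_j$ and $y_j$ be unit vectors supported on $B_j$, proportional to $(b_u\sqrt{\ell_u})$ and $(\ell_u^{-1/2})$ respectively. Put $P_j=\sum_{B_j}b_u^2\ell_u$ and $Q_j=\sum_{B_j}\ell_u^{-1}$. Then $(y_{j+1}^\top Ax_j)^2\ge P_jQ_{j+1}$. By Cauchy–Schwarz, $P_jQ_j\ge e^2$.

Apply (15) to the pairs $(x_j,y_{j+1})$ with $j$ odd, and then with $j$ even. In both cases $Y^\top AX$ is triangular. Adding the two bounds gives

$$2\sum_{t\in I}\rho_{t,i}\ge\sum_{j<n}\big(\log(P_jQ_{j+1})-1\big)\ge n-1+\log(Q_n/Q_1).\qquad∎$$

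### C.2 Proof of Theorem 3

Suppose $T\le T_0:=\lambda/(\mu\Lambda)$. Let $u_0$ be the largest $u$ with $\mu S(u,T)>1/4$. Put $I=[u_0,T)$ and $S=S(u_0,T)$. By (4), $s\mu>1/(8T^2)$. So (7) and (8) give

$$\ell_*\le\ell_t\le128\,mT^4\ell_*\le e^{C\Lambda}\ell_*\qquad(t\in I).\tag{16}$$

Partition $I$ from the left into *cells* $[u,r]$, each as long as possible subject to $\Pi([u+1,r])\ge1/2$. Let their lengths be $F_1,F_2,\dots$, with maximum $F$. If $u$ is in cell $j$ and $r$ is in cell $j+k$, then $\Pi([u+1,r])\le\min\{1,2^{1-k}\}$. Using $W_{T,u}\le2V_{T,u}$ and $\sum_jF_jF_{j+k}\le\sum_jF_j^2$, we obtain

$$\frac{\Lambda T_0}{4\lambda}<S\le6s\sum_jF_j^2\le6sFT_0.\tag{17}$$

Call coordinate $i$ *fast* if $\kappa F^2\ge144\Lambda^2$, where $\kappa=s\lambda_i$. Otherwise call it *slow*.

**Fast coordinates.** Take a longest cell and omit its first two and last two steps. What remains contains $J\ge F/(3n)\ge\Lambda$ consecutive windows of length

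$$n=\lfloor\min\{F/(3\Lambda),\,4/\kappa\}\rfloor\ge4h.$$

On each window $B$ we have $\prod_B\gamma_t\ge c$. Take the planar solution of Lemma 3(b), and put $\chi_t=|\hat v_t||\hat w_t|$. Lemma 1(c) and (6) give $\chi_t\chi_{t+h}\ge ch^2$ whenever $t,t+h\in B$. Hence $\sum_B\chi_t\ge cn/\sqrt\kappa$.

We also have $\ell_t/m\ge\lambda_i\sigma|\hat w_t|^2/\rho_{t,i}$. By Lemma 3(b) and Cauchy–Schwarz, the factor by which $D$ grows across $B$ is at least

$$c\sum_{t\in B}\frac{\kappa^2\chi_t^2}{\rho_{t,i}}\ge\frac{c\,\kappa n^2}{\sum_{t\in B}\rho_{t,i}}.$$

Apply Lemma 3(a) to the two steps before the windows and the two steps after them. Together with (16) and $\kappa\ge T^{-2}$, it bounds the product of these $J$ factors by $e^{C\Lambda}$. Since $J\ge\Lambda$, the AM–GM inequality gives

$$\sum_{t\in\text{cell}}\rho_{t,i}\ge cJ\kappa n^2\ge cF\min\{1,\kappa F/\Lambda\}\ge cF\min\{1,\lambda_i/\lambda\}.$$

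The last step uses (17). The shares of all coordinates sum to $mF$ on this cell, so

$$\sum_{i\text{ fast}}\min\{1,\lambda_i/\lambda\}\le Cm.\tag{18}$$

**Slow coordinates.** By (6), each cell can be cut into at most $49\Lambda$ pieces of length at most $h$. For $u$ in a piece ending at $r$, put $b_u=\lambda_iV_{r+1,u}$. A piece of length $q$ has $\sum b_u\ge\kappa q^2/4$, and $\kappa q^2/4\le1/4$. By Cauchy–Schwarz and (17),

$$\sum_{\text{pieces}}\kappa q^2\ge\frac{\kappa\sum_jF_j^2}{49\Lambda}\ge cT_0\frac{\lambda_i}\lambda.$$

Merge consecutive pieces into a block until their values $\kappa q^2/4$ sum to at least $e$, and repeat. This produces at least $cT_0\lambda_i/\lambda-1$ blocks. Lemma 4 and (16) give

$$\sum_{t\in I}\rho_{t,i}\ge cT_0\lambda_i/\lambda-C\Lambda.$$

Sum over the slow coordinates. The left sides total at most $mT_0$, and $\Gamma\ge\Lambda^2$ means $d\Lambda\le mT_0$. Hence $\sum_{i\text{ slow}}\lambda_i/\lambda\le Cm$.

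Together with (18), this gives $N(\lambda)\le Cm$, a contradiction for large $C_0$. ∎

## Appendix D. Lower Bound with Arbitrary Step Sizes

Call the coordinates with $\lambda_i\in[\lambda,2\lambda]$ the *band*. Put $k_t=\lambda s_t\le10^{-4}$, and call $k(I)=\sum_{t\in I}k_t$ the *mass* of $I$. Varying step sizes leave no fixed oscillation period, so we need a substitute for (6).

### D.1 Growth of the Determinants

**Lemma 5.** *Let $B$ be an interval with $\Pi(B)\ge1/2$ and $5\le k(B)\le6$. For each of $n\geq1$ band coordinates, take a planar solution with Wronskian 1 at the start of $B$. Put $\varphi_t=k_t\sum_i|v_{t,i}||w_{t,i}|$. Then*

$$\Phi:=\sum_{t\in B}\varphi_t^2\ge cn^2.$$

*Proof.* Number the steps of $B$ from 1, and stack the solutions into vectors in $\mathbb R^{2n}$. Put $\pi_t=\Pi([1,t])\in[\frac12,1]$, $y_t=p_t/\pi_t$ and $q_t=|y_t|^2$. Then

$$v_{t+1}-v_t=\pi_ty_t,\qquad|y_t-y_{t-1}|\le4k_t|w_t|.$$

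Each Wronskian stays above $e^{-24}/2$ and is at most $\sqrt{|v_{t,i}||w_{t,i}|}\,|p_{t-1,i}|$. Summing over $i$ and applying Cauchy–Schwarz gives

$$cn^2k_t\le\varphi_tq_{t-1}.\tag{19}$$

In particular $\Phi>0$.

Since $|w_{t,i}-v_{t,i}|\le|p_{t-1,i}|$, both $|v_{t,i}|^2$ and $|w_{t,i}|^2$ are at most $2|v_{t,i}||w_{t,i}|+|p_{t-1,i}|^2$. With $\psi_t=2\varphi_t+k_tq_{t-1}$, it follows that

$$k_t\max\{|v_t|^2,|w_t|^2,q_{t-1}\}\le\psi_t,\qquad|v_t||y_t-y_{t-1}|\le4\psi_t,\qquad|q_t-q_{t-1}|\le9\psi_t.\tag{20}$$

Cut $B$ into four consecutive parts, each of mass at least 1. Each part has at least $10^4$ steps. Let $t_0$ be the last step of the second part. For a large absolute constant $C_2$, set

$$E(t)=C_2\Phi+\sum_{u\text{ between }t\text{ and }t_0}q_u^2,$$

where the sum includes both ends.

*Step 1: the velocity varies slowly.* By (20), $|q_t-q_{t-1}|\le18\sqrt\Phi+9\cdot10^{-4}q_{t-1}$. Hence $q_t\le2q_u+C\sqrt\Phi$ whenever $|t-u|\le256$. Square this, and average over the 256 indices that start at $t$ and run toward $t_0$. For $t$ in the first or fourth part, and $C_2$ large, we get

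$$\max\{q_t,q_{t-1}\}^2\le E(t)/32.\tag{21}$$

*Step 2: each outer part contains a $t$ with $|v_t|q_t^{3/2}\le E(t)/16$.* Suppose that one of them does not. On that part, (21) gives $|v_t|^2>4q_{t-1}$. Then (20) and (21) give

$$k_t\le\frac{8\varphi_t}{3|v_t|^2}\le\frac{22\,\varphi_tq_t}{E(t)}.$$

Moving away from $t_0$, the quantity $E$ increases by $q_t^2$ at step $t$. So $\sum q_t^2/E(t)^2\le1/(C_2\Phi)$. By Cauchy–Schwarz, the mass of the part is at most $22/\sqrt{C_2}<1$, a contradiction.

*Step 3: summation by parts.* Let $t_1<t_2$ be the two indices from Step 2. Put $U=\sum_{t=t_1}^{t_2}q_t^2$ and $z_t=q_ty_t$. Then

$$\sum_{t=t_1}^{t_2-1}\pi_tq_t^2=\langle v_{t_2},z_{t_2}\rangle-\langle v_{t_1},z_{t_1}\rangle-\sum_{t=t_1+1}^{t_2}\langle v_t,z_t-z_{t-1}\rangle.$$

We have $|z_t-z_{t-1}|\le3\max\{q_t,q_{t-1}\}|y_t-y_{t-1}|$. By (20), the last sum has absolute value at most $36\sqrt{\Phi U}+24\cdot10^{-4}U$.

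Also $E(t_1),E(t_2)\le C_2\Phi+U$. Use Step 2 for the boundary terms and (21) for the missing term $q_{t_2}^2$. This gives

$$\tfrac12U\le\tfrac9{64}(C_2\Phi+U)+36\sqrt{\Phi U}+24\cdot10^{-4}U.$$

Hence $U\le C\Phi$. Summing (19) over the two middle parts gives $cn^2\le\sqrt{\Phi U}\le C\Phi$. ∎

**Lemma 6.** *Suppose that the band has at least $C_0m$ coordinates. Let $I$ be an interval with $\Pi(I)>0$, at whose start all band determinants are positive. Across $I$, the band average of $\log D$ increases by at least*

$$k(I)/6-C\log(1/\Pi(I))-C.$$

*Proof.* Cut $I$ into windows of mass in $[5,6]$ and a remainder of mass below 5. Let $G_i$ be the factor by which the determinant of coordinate $i$ grows across a window $B$. By (14), $G_i\ge e^{-48}\Pi(B)^2$, and the same bound holds for the remainder.

It suffices to show that the average of $\log G_i$ is at least $1-C\log(1/\Pi(B))$ on each window. If $\Pi(B)<1/2$, this follows from the bound just given.

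Otherwise every $G_i\ge e^{-50}$. Suppose that $n\ge1$ band coordinates have $G_i<e^{52}$, and let sums over $i$ run over these. In the notation of Lemma 3(b), $\ell_t\ge\lambda\sum_i\sigma_i|\hat w_{t,i}|^2$. That lemma, Cauchy–Schwarz and Lemma 5 give

$$e^{52}n\ge\sum_iG_i\ge\frac cm\sum_{t\in B}k_t^2\Big(\sum_i\sigma_i|\hat w_{t,i}|^2\Big)\Big(\sum_i\frac{|\hat v_{t,i}|^2}{\sigma_i}\Big)\ge\frac{c\,\Phi}m\ge\frac{cn^2}m.$$

So $n\le Cm$, which is at most half of the band when $C_0$ is large. The average of $\log G_i$ is then at least $(52-50)/2=1$. ∎

### D.2 Proof of Theorem 4

Let $C_1$ be a large absolute constant, and suppose $T\le\lambda/(24C_1\mu\Lambda)$. Call an interval $I\subset[0,T)$ *overloaded* if

$$k(I)>C_1\big(\Lambda+\log(1/\Pi(I))\big).$$

Let $u_0$ be the largest left endpoint of an overloaded interval, or 0 if there is none.

**Little progress is made after $u_0$.** Fix $r\in[u_0,T)$ and $x\in(0,1)$. The indices $u\in[u_0,r]$ with $\Pi([u+1,r])\ge x$ form an interval $[u',r]$. The interval $[u'+1,r]$ is not overloaded. Integrating over $x$ gives

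$$\sum_{u=u_0}^rk_u\Pi([u+1,r])\le\int_0^1\big[10^{-4}+C_1(\Lambda+\log(1/x))\big]\,dx\le3C_1\Lambda.$$

Sum over $r$ and use $W_{T,u}\le2V_{T,u}$:

$$S(u_0,T)\le6C_1\Lambda T/\lambda\le1/(4\mu).\tag{22}$$

By (7), $u_0>0$, so there is an overloaded interval $I$ starting at $u_0$. By (22), the bound (8) holds throughout $I$.

**An overloaded interval amplifies too much noise.** Put $\varepsilon=1/(16T^2)$, and call step $t$ *heavy* if $k_t\ge\varepsilon$. The other steps have total mass at most $1/16$. For consecutive heavy steps $u<t$ and any band coordinate, (4) gives $\lambda_iS(u+1,t)\le1/4$. At heavy steps of $I$, (7) and (8) give

$$\nu_t\ge\frac{\varepsilon^2\ell_*}{m\lambda},\qquad\ell_t\le\frac{2m\lambda^2\ell_*}{\varepsilon^2\mu^2}.$$

Since $k(I)>C_1$, the interval $I$ has at least four heavy steps. Let $u_1<u_2$ be the first two and $u_3<u_4$ the last two. Lemma 3(a) and $T\le\lambda/\mu$ give, for every band coordinate,

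$$\log(D_{u_3}/D_{u_2+1})\le C\Lambda+2\log(1/\Pi(I)).$$

The interval $[u_2+1,u_3)$ has mass at least $k(I)-1$. Lemma 6 therefore gives

$$k(I)\le C\big(\Lambda+\log(1/\Pi(I))\big),$$

with $C$ independent of $C_1$. For $C_1>C$ this contradicts the choice of $I$, and the first claim follows.

**Constant momentum.** Suppose $T\le\lambda/(32C_1\mu)$ and $1-\beta\ge32C_1\mu\Lambda/\lambda$. If $\beta<1/2$, then $S(0,T)\le4\cdot10^{-4}T/\lambda$, which contradicts (7).

If $\beta\ge1/2$, then $\log(1/\beta)\le2(1-\beta)$. Since $[u_0+1,T)$ is not overloaded,

$$S(u_0,T)\le\frac{2k([u_0,T))}{\lambda(1-\beta)}\le\frac{4C_1}\lambda\Big(\frac\Lambda{1-\beta}+T\Big)\le\frac1{4\mu}.$$

This replaces (22), and the rest of the argument is unchanged. ∎
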